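# Precision Limits of Quantized Federated Learning with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. proved that federated learning (FL) with quantized weights and gradients converges up to an error floor when the losses are smooth. We remove smoothness and determine what this costs in precision. Let $d$ be the dimension and $\bar\delta$ the weighted mean spacing of the devices' weight grids, and measure Goldstein stationarity at radius $\rho$.

First, suppose the losses are $L$-smooth at scale $\rho$, a condition that admits ReLU networks with clipped weights. If the spacings are at most $\rho/(4d)$, a backpropagation scheme converges in $K$ iterations at rate $K^{-1/3}$ to the floor $O(L\sqrt d\,\bar\delta)$. On fine grids this floor is optimal among gradient-only methods.

Second, suppose the losses are only $\tau$-Lipschitz. Gradient-only methods then fail, however fine the grids are. With loss values available, the minimax error after $R$ rounds is

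$$\Theta\Big(\frac{\tau\bar\delta}{\rho}\sqrt{d+\frac{d^2}{\log R}}\Big).$$

This holds for $d\ge128$, for $R$ above an explicit polynomial threshold, and for spacings that are neither exponentially small in $d$ nor so coarse that the bound becomes trivial. Server computation is not counted. All lower bounds assume that the allowed initial gap is at least $\tau\rho$.

## I. Introduction

Mobile devices can shorten FL training by running their models on low-precision weights, compressing their uploads, and computing several times between uploads. Choosing these settings requires a bound on the accuracy that each one loses. Chen et al. [1] gave such a bound for $L$-smooth losses. Consider $N$ devices with weights $p_n$, batch size $M$, $K$ iterations and $H$ iterations per round. Their Theorem 1 bounds the average squared gradient norm by

$$
\frac{4\Delta+2LH\sigma^2(2\bar\delta_g+p)+12MLH\bar\delta_gG^2}{\sqrt{MNK}}
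+2LH\sqrt d\,\tau\sum_n p_n^2\delta_{w,n}(1+2\delta_{g,n}). \tag{1}
$$

Here $\Delta$ is the initial gap, $\sigma$ and $\tau$ bound the noise and size of the gradients, and $G$ measures data heterogeneity. The coefficients $\delta_{w,n}$ and $\delta_{g,n}$ describe the two quantizers, $\bar\delta_g=\sum_np_n^2\delta_{g,n}$, and $p=\sum_np_n^2$.

ReLU networks, including the ResNet trained in [1], are not smooth. At full precision, the usual remedy is to evaluate gradients at randomly perturbed points, which avoid the kinks almost surely. Quantization defeats this remedy. The representable weights form a fixed null set, and a Lipschitz loss may behave atypically on all of it. We therefore ask what can be guaranteed without smoothness, and how fine the grids must be. Our contributions are as follows.

- We prove a convergence theorem for losses that are smooth only at scale $\rho$ (Theorem 1). It needs no heterogeneity bound and uses the actual output of backpropagation, including at kinks. Its floor and its asymptotically leading term do not depend on $H$ or on gradient quantization. For fine grids, no gradient-only method has a floor of smaller order (Theorem 2).

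- For general Lipschitz losses, we determine the minimax error up to a universal constant in the parameter range of Corollary 2 (Theorems 3 and 4). The lower bound covers all randomized algorithms that use values and gradients. With polynomially many passes, the dimension factor is $d/\sqrt{\log d}$. Reaching the factor $\sqrt d$ of the smooth case takes $e^{\Omega(d)}$ passes.

- For smooth losses, our scheme has rate $K^{-1/2}$ in the squared gradient norm, as in (1). Its leading term is free of $H$, $G$ and $\delta_{g,n}$, and its floor is quadratic in the spacing (Corollary 1).

The upper bounds are for new schemes with the same pass and upload budgets as the FL-QuWG algorithm of [1]. They are not guarantees for FL-QuWG itself.

Section II describes the model and the algorithm, and Section III states the results. Section IV discusses related work and Section V concludes. The proofs are in the appendices.

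## II. Federated Learning with Quantization and Nonsmooth Losses

### A. FL framework

The devices minimize

$$F(w)=\sum_{n=1}^Np_nF_n(w),\qquad F_n(w)=\mathbb E f_n(w;\xi),\qquad w\in\mathbb R^d,$$

starting from $w=0$. Here $p_n\ge0$, $\sum_np_n=1$, and $\xi$ is a minibatch of size $M$. Norms are Euclidean, and $c,C>0$ denote universal constants.

Device $n$ can run its model only at points of the grid $\delta_n\mathbb Z^d$. A *pass* at such a point $w$ returns the loss $f_n(w;\xi)$ and the backpropagation output $g_n(w;\xi)$. A minibatch may be reused. We write $g_n(w)=\mathbb Eg_n(w;\xi)$ and $\bar\delta=\sum_np_n\delta_n$. This fixed-spacing model is the one behind the rounding lemma of [2], which is Lemma 1 of [1].

**Definition 1 (Quantizers).** The weight quantizer $Q_{w,n}$ rounds the coordinates independently and without bias to adjacent multiples of $\delta_n$. The gradient quantizer satisfies $\mathbb EQ_{g,n}(x)=x$ and $\mathbb E\|Q_{g,n}(x)-x\|^2\le\omega\|x\|^2$. Every call uses fresh randomness.

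In one round, each device makes at most $H$ passes and one upload through $Q_{g,n}$. There are $R=K/H$ rounds. As in [1], aggregation and broadcast are exact. Devices may accumulate the outputs of their passes in full precision.

### B. Stationarity criterion

Let $\partial F$ be the Clarke subdifferential [3]. We use Goldstein's criterion [4], [5]:

$$\partial_\rho F(w)=\operatorname{conv}\bigcup_{\|y-w\|\le\rho}\partial F(y),\qquad \|\nabla F(w)\|_\rho=\min_{\zeta\in\partial_\rho F(w)}\|\zeta\|.$$

The output $\hat w$ may be any real vector. Rounding it to grid $n$ preserves a guarantee at radius $\rho+\sqrt d\,\delta_n$.

### C. Training with dithered weights

Let $Z$ have independent coordinates with density $\frac{315}{256}(1-t^2)^4$ on $[-1,1]$. For $K\ge2$ and an epoch length $T$, put

$$s=\frac{\rho}{4\sqrt d},\quad D=\frac{\rho}{2T},\quad J=\big\lceil(1+\omega)\log((1+\omega)K^2)\big\rceil,\quad I=\Big\lfloor\frac{K}{4HJT}\Big\rfloor .$$

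Let $\Pi$ be the projection onto the ball of radius $D$ about the origin.

**Algorithm 1.** The subroutine $\mathrm{Query}(x)$ takes $2J$ rounds.

1. During $J$ rounds, device $n$ averages $HJ$ independent copies of $g_n(Q_{w,n}(x+sZ);\xi)$. Call the average $a_n$.
2. The device sets $e_0=a_n$. For $j=1,\dots,J$, it uploads $m_j=Q_{g,n}(e_{j-1})$ and sets $e_j=e_{j-1}-m_j/(1+\omega)$.
3. The server forms $\hat a_n=m_J+\sum_{j<J}m_j/(1+\omega)$ and returns $\sum_np_n\hat a_n$.

The server runs $I$ epochs. Each starts at the last point $x_0$ of the preceding epoch, and the first starts at $0$.

1. Set $g_0=\mathrm{Query}(x_0)$, $z_1=0$ and $A_0=\tau^2/K^2$.
2. For $t=1,\dots,T$, put $\eta_t=D/\sqrt{A_{t-1}}$, draw $\alpha_t$ uniformly from $[0,1]$, and set
$$
\begin{aligned}
u_t&=\Pi(z_t-\eta_tg_{t-1}),& x_t&=x_{t-1}+u_t,\\
y_t&=x_{t-1}+\alpha_tu_t,& g_t&=\mathrm{Query}(y_t),\\
z_{t+1}&=\Pi(z_t-\eta_tg_t),& A_t&=A_{t-1}+\|g_t-g_{t-1}\|^2 .
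\end{aligned}
$$
3. Give the epoch the score $\|T^{-1}\sum_{t=1}^Tg_t\|$.

The output $\hat w$ is the starting point of an epoch drawn uniformly from the $\lceil I/2\rceil$ epochs with the lowest scores. The algorithm uses $2JI(T+1)\le R$ rounds.

## III. Convergence and Required Precision

### A. Assumptions

**Assumption 1 (Lipschitz losses).** We have $F(0)-\inf F\le\Delta$, and $\mathbb E|f_n(x;\xi)-f_n(y;\xi)|^2\le\tau^2\|x-y\|^2$ for all $n,x,y$.

**Assumption 2 (Moments).** For all $n,w$, we have $\mathbb E\|g_n(w;\xi)\|^2\le\tau^2$ and $\mathbb E\|g_n(w;\xi)-g_n(w)\|^2\le\sigma^2/M$.

**Assumption 3 ($L$-smoothness at scale $\rho$).** For each $n$ there is a map $c_n:\mathbb R^d\to\mathbb R^d$ such that

$$|F_n(y)-F_n(z)-\langle g_n(z),y-z\rangle|\le\langle c_n(y)-c_n(z),y-z\rangle\quad\text{for all }y,z, \tag{2}$$

and $\|c_n(y)-c_n(z)\|\le L\rho$ whenever $\|y-z\|\le\rho$.

The maps $c_n$ may be discontinuous, and the algorithm does not need to know them. Nor does $g_n$ have to be a Clarke subgradient. This matters because backpropagation can return other vectors at kinks [6], and quantized weights can lie exactly on kinks.

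**Proposition 1.**

(a) *Let $F_n=A+B-B'$, where $A$ is $L_0$-smooth and $B,B'$ are convex and $\kappa$-Lipschitz. Let $g_n=\nabla A+b-b'$ for any subgradient selections $b,b'$. Then Assumption 3 holds for every $\rho$ with $L=L_0+4\kappa/\rho$.*

(b) *Suppose the datasets are finite and the loss first clips each weight to a fixed interval. Suppose it then applies finitely many affine maps, products, maxima, ReLUs, and scalar functions that are $C^2$ near the closure of the range of their input. Let $g_n$ be computed by backpropagation with any fixed $\mathrm{ReLU}'(0)\in[0,1]$, expressing maxima and clipping through ReLUs. Then Assumptions 1–3 hold with finite constants and $L=\kappa/\rho$, where $\kappa$ depends only on the network and the data.*

The constant $\kappa$ in (b) can grow rapidly with the size of the network.

### B. Training with backpropagation

Write $\Gamma=\min\{\tau,L\rho\}$.

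**Theorem 1.** *Let Assumptions 1–3 hold, let $4\sqrt d\,\delta_n\le\rho$ for all $n$, and let $1\le T\le K/(4HJ)$. Then Algorithm 1 satisfies*

$$
\begin{aligned}
\big(\mathbb E\|\nabla F(\hat w)\|_\rho^2\big)^{1/2}\le C\bigg[&\Big(\frac\Delta\rho+\Gamma\Big)\frac{HJT}{K}+\sqrt{\frac{p(\sigma^2/M+\Gamma^2)}{HJT}}\\
&+\frac{\Gamma}{\sqrt T}\min\Big\{1,\frac{\sqrt d}{T}\Big\}+\frac\tau K\bigg]+3\beta,
\end{aligned}\tag{3}
$$

*where*

$$\beta=L\sqrt d\sum_np_n\delta_n\Big(14+\frac{120\,d\,\delta_n}{\rho}\Big).$$

*If all devices share a spacing $\delta$ and $\sum_np_ng_n(z)\in\partial F(z)$ at every grid point $z$, then (3) holds with $\beta=14L\sqrt d\,\delta$.*

To read off a rate, put $a=\Delta/\rho+\Gamma$ and $\Sigma^2=p(\sigma^2/M+\Gamma^2)$, and take $T=\lceil(K\Sigma/a)^{2/3}/(HJ)\rceil$. As $K\to\infty$ with the other parameters fixed, (3) becomes

$$C\Big(\frac{a\Sigma^2}{K}\Big)^{1/3}+O\Big(\frac{\log^{3/2}K}{K}\Big)+3\beta .$$

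For equal weights $p=1/N$, so the leading term has linear speedup in $N$.

The same algorithm handles the setting of [1].

**Corollary 1 (Smooth losses).** *Let Assumptions 1 and 2 hold, with each $F_n$ being $L$-smooth and $g_n=\nabla F_n$. For arbitrary spacings and $K\ge4HJ$, suitable choices of $\rho$ and $T$ give*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\bigg[\sqrt{\frac{L\Delta p\sigma^2}{MK}}+\frac{L\Delta HJ+p\sigma^2/M}{K}+\frac{\tau^2}{K^2}+L^2d\bar\delta^2\bigg]. \tag{4}$$

The floor in (4) is below that of (1) once the grids are sufficiently fine. We next bound the floor from below.

**Theorem 2.** *Let $\sqrt d\,\delta_n\le\rho$ for all $n$ and let $\Delta\ge\tau\rho$. Consider any randomized algorithm that ignores loss values, with any finite number of passes and unrestricted communication. There are noiseless smooth losses with $g_n=\nabla F_n$, satisfying Assumptions 1–3, for which*

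$$\|\nabla F(\hat w)\|_\rho\ge c\sum_np_n\min\{\tau,L\sqrt d\,\delta_n\}$$

*with probability at least $1/2$.*

Suppose the hypotheses of both theorems hold and $L\sqrt d\,\delta_n\le\tau$. The optimal gradient-only floor is then $\Theta(L\sqrt d\,\bar\delta)$ if all $\delta_n\le\rho/d$, and also in the shared-grid case of Theorem 1.

Taking $L$ large in Theorem 2 shows that some condition beyond Assumptions 1 and 2 is necessary. Under those two alone, gradient-only methods have worst-case error $\Omega(\tau)$ on arbitrarily fine grids.

### C. Training with loss values

We now drop Assumption 3 and use loss values. For $B\ge2$, define

$$\Lambda(B)=\sqrt{d+d^2/\log B}.$$

**Theorem 3.** *Let Assumption 1 hold, let $H,R\ge2$, and let $\sqrt d\,\delta_n\le\rho$ for all $n$. Algorithm 2 in Appendix D satisfies*

$$\mathbb E\|\nabla F(\hat w)\|_\rho\le C\frac{\tau\bar\delta}{\rho}\Lambda(R)+\frac{Cd^{3/2}\big(\sqrt{1+\omega}\,\tau+\Delta/\rho\big)}{R^{1/16}}+2\tau e^{-d}. \tag{5}$$

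Algorithm 2 has the server solve a nonconvex subproblem, and we do not claim that this is computationally efficient. Remark 1 in Appendix D gives a plain gradient-step variant with floor $O(\tau d\bar\delta/\rho+\tau e^{-d})$.

**Theorem 4.** *Let $d\ge128$, let $\delta_n\ge2^{-d/4}\rho$ for all $n$, and let $\Delta\ge\tau\rho$. Consider any randomized algorithm that makes at most $B\ge2$ passes in total, using values, gradients and unrestricted communication. There are noiseless losses with $g_n(w)\in\partial F_n(w)$, satisfying Assumptions 1 and 2, for which*

$$\|\nabla F(\hat w)\|_\rho\ge c\,\tau\sum_np_n\min\Big\{1,\frac{\delta_n}{\rho}\Lambda(B)\Big\}$$

*with probability at least $1/2$.*

**Corollary 2 (Minimax error).** *Let $d\ge128$, $H\ge2$ and $\Delta\ge\tau\rho$. Suppose that $2^{-d/4}\rho\le\delta_n\le\rho/\Lambda(R)$ for all $n$, and that*

$$R\ge\max\Big\{NH,\ \big[d\big(\sqrt{1+\omega}\,\rho+\Delta/\tau\big)/\bar\delta\big]^{16}\Big\}.$$

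*Over all $R$-round algorithms and all problems satisfying Assumptions 1 and 2,*

$$\inf_{\rm algorithms}\ \sup_{\rm problems}\ \mathbb E\|\nabla F(\hat w)\|_\rho=\Theta\Big(\frac{\tau\bar\delta}{\rho}\sqrt{d+\frac{d^2}{\log R}}\Big).$$

*Proof.* The last two terms of (5) are at most $C\tau\sqrt d\,\bar\delta/\rho$. For the lower bound, apply Theorem 4 with $B=R^2\ge NHR$, and note that $\Lambda(R)/\sqrt2\le\Lambda(R^2)\le\Lambda(R)$. □

These results limit how far training time can substitute for precision. On a shared grid, under the hypotheses of Theorem 4, an expected error $\varepsilon\le c\tau$ requires

$$\log B\ \ge\ c\,\big(\tau d\delta/(\rho\varepsilon)\big)^2 .$$

Each weight bit removed doubles $\delta$ and so quadruples this lower bound on $\log B$.

## IV. Related Work

**Quantized training.** Li et al. [2] analyzed the error floor of stochastic rounding, and [1] combined it with local computation and compressed uploads for smooth nonconvex losses. Without weight quantization, compression under arbitrary heterogeneity is treated in [7], [8]. Our repeated residual uploads follow [7]. Eamaz [9] studies straight-through training of rounded networks, with guarantees on exact fitting and on the last layer rather than worst-case stationarity.

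**Nonsmooth optimization.** Finite-time Goldstein guarantees begin with Zhang et al. [5]. Cutkosky, Mehta and Orabona [10] obtained the optimal stochastic rate $K^{-1/3}$ at full precision. See [11] for lower bounds with exact gradients and [12] for decentralized methods. Our server uses the online-to-nonconvex conversion of [10] with the adaptive optimistic update of [13].

The closest work on nonsmooth finite-precision training is by Metel [14]. It assumes that the mean inexact gradient is a descent direction for the smoothed loss (its Assumption 5.1). Lemma 2 below instead derives a bias bound from the grid spacing, and Theorem 2 shows that Lipschitz continuity alone cannot make this bias small. Gradient sampling with inexact evaluations is studied in [15]. Assumption 3 is modeled on control functions for differences of convex functions [16], [17].

**Oracle limits.** Jordan et al. [18] showed that deterministic gradient-only methods fail on Lipschitz losses. By Theorem 2, randomization does not help on a fixed grid. Hiding a direction by concentration of measure is a known technique, both for approximate value oracles [19], [20] and in nonsmooth optimization [21]. The new ingredient in Theorem 4 is given by Lemmas 5 and 6, which make the exact values and gradients on a grid act as an adversarially inexact oracle. Reweighting Gaussian samples to explore a ball, as Algorithm 2 does, follows the idea of [22].

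## V. Conclusion

Quantized FL admits convergence guarantees without smoothness. Under smoothness at scale $\rho$, backpropagation on fine grids reaches the best floor available to gradient-only methods. For general Lipschitz losses, values are necessary, and Corollary 2 gives the order of the trade-off among precision, dimension and rounds.

We have not optimized the polynomial threshold in Corollary 2. We also leave open whether the term of $\beta$ that is quadratic in $\delta_n$ is necessary.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Let $\mathcal R_n(y,z)=F_n(y)-F_n(z)-\langle g_n(z),y-z\rangle$. For a point $x$, put $Y=x+sZ$ and $W_n=Q_{w,n}(Y)$. Then $\mathbb EW_n=x$, $\|Y-x\|\le\rho/4$ and $\|W_n-x\|\le\rho/2$. Define

$$\mu_n(x)=\mathbb Eg_n(W_n),\qquad \Phi_n(x)=\mathbb EF_n(W_n),\qquad F_n^s(x)=\mathbb EF_n(Y),$$

and let $\mu=\sum_np_n\mu_n$ and $F^s=\sum_np_nF_n^s$.

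For a function $h$ on grid $n$, write $\hat h(y)=\mathbb Eh(Q_{w,n}(y))$. This interpolation is continuous and multilinear on each cell, hence locally Lipschitz.

Let $\varphi$ be the density of $Z$, which is $C^3$ with compact support. Put

$$S_i=-\partial_i\log\varphi(Z)=\frac{8Z_i}{1-Z_i^2},\qquad S_i'=\frac{8(1+Z_i^2)}{(1-Z_i^2)^2}.$$

Direct integration gives $\mathbb ES=0$, $\mathbb ESS^\top=12\,\mathrm{Id}$ and $\mathbb E(S_i')^2=294$. For locally Lipschitz $h$ and any constant $h_0$, integration by parts gives

$$\nabla_x\mathbb Eh(Y)=\mathbb E\nabla h(Y)=s^{-1}\mathbb E[(h(Y)-h_0)S]. \tag{6}$$

For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$\int\|\nabla^2\varphi\,u\|=\mathbb E\big\|S\langle S,u\rangle-(S_i'u_i)_i\big\|\le12\sqrt d+\sqrt{294}\le30\sqrt d. \tag{7}$$

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.2 Key Lemmas

**Lemma 1 (Local oscillation).** *If $\|y-z\|\le\rho/2$, then $\|g_n(y)-g_n(z)\|\le4\Gamma$.*

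*Proof.* For $\|u\|=\rho/2$, Assumption 3 gives

$$\langle g_n(y)-g_n(z),u\rangle=\mathcal R_n(y+u,z)-\mathcal R_n(y,z)-\mathcal R_n(y+u,y)\le2L\rho^2 .$$

So the norm is at most $4L\rho$. By Assumption 2 it is also at most $2\tau$. □

**Lemma 2 (Weight quantization bias).** *For every $x$,*

$$\|\mu_n(x)-\nabla\Phi_n(x)\|\le14L\sqrt d\,\delta_n,\qquad \|\nabla\Phi_n(x)-\nabla F_n^s(x)\|\le120Ld^{3/2}\delta_n^2/\rho .$$

*Proof.* Drop the device index, and let the subscript $i$ denote a coordinate. Take a grid edge from $z$ to $z'$ in the positive $i$-th direction. Applying (2) in both directions gives

$$\Big|\frac{F(z')-F(z)}{\delta}-g_i(z'')\Big|\le c_i(z')-c_i(z),\qquad z''\in\{z,z'\}.$$

Average this inequality over the rounding of a point $y$ in the interior of a cell. This yields

$$|\partial_i\hat F(y)-\hat g_i(y)|\le\delta\,\partial_i\hat c_i(y).$$

In particular $\partial_i\hat c_i\ge0$. By (6) and Cauchy–Schwarz,

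$$|\partial_i\Phi(x)-\mu_i(x)|\le\delta\,\mathbb E\,\partial_i\hat c_i(Y)\le\frac{\sqrt{12}\,\delta}{s}\,\|\hat c_i(Y)-c_i(x)\|_{L^2}.$$

Square and sum over $i$. Since $\|\hat c(Y)-c(x)\|\le L\rho$, we obtain the first bound with constant $4\sqrt{12}<14$.

For the second bound, let $e=\hat F-F$. Rounding is unbiased, so $e(y)=\mathbb E\mathcal R(Q_w(y),y)$. Let $\theta_i$ be the fractional part of $y_i/\delta$. Then (2) gives

$$|e(y)|\le\mathbb E\langle c(Q_w(y)),Q_w(y)-y\rangle=\delta^2\sum_i\theta_i(1-\theta_i)\,\partial_i\hat c_i(y)\le\frac{\delta^2}{4}\operatorname{div}\hat c(y).$$

For a unit vector $u$, apply (6) and then integrate by parts against the compactly supported Lipschitz function $|\partial_u\varphi|$:

$$
\begin{aligned}
|\langle\nabla\Phi(x)-\nabla F^s(x),u\rangle|
&\le\frac{\delta^2}{4s}\int(\operatorname{div}\hat c)(x+sz)\,|\partial_u\varphi(z)|\,dz\\
&\le\frac{\delta^2}{4s^2}\int\|\hat c(x+sz)-c(x)\|\,\|\nabla^2\varphi(z)u\|\,dz .
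\end{aligned}
$$

By (7), the last expression is at most $120Ld^{3/2}\delta^2/\rho$. □

**Lemma 3 (Aggregated estimate).** *Given the past, $\mathrm{Query}(x)$ has mean $\mu(x)$ and variance at most*

$$v^2=\frac{p(\sigma^2/M+16\Gamma^2)}{HJ}+\frac{\tau^2}{K^2}.$$

*If $\|x-x'\|\le2D$, then $\|\mu(x)-\mu(x')\|\le\gamma:=56\,\Gamma\min\{1,\sqrt d/T\}$.*

*Proof.* By Lemma 1, $\|g_n(W_n)-g_n(x)\|\le4\Gamma$. Thus $a_n$ has mean $\mu_n(x)$ and variance at most $(\sigma^2/M+16\Gamma^2)/(HJ)$. Also $\mathbb E\|a_n\|^2\le\tau^2$.

Definition 1 gives $\mathbb E\|e_j\|^2\le\frac{\omega}{1+\omega}\mathbb E\|e_{j-1}\|^2$. The error $\hat a_n-a_n=m_J-e_{J-1}$ therefore has conditional mean zero and second moment at most

$$\omega\Big(\frac{\omega}{1+\omega}\Big)^{J-1}\tau^2\le(1+\omega)e^{-J/(1+\omega)}\tau^2\le\tau^2/K^2 .$$

Independence across devices proves the first claim.

Since $2D\le\rho$, four applications of Lemma 1 give $\|\mu_n(x)-\mu_n(x')\|\le16\Gamma$. Applying (6) to $\hat g_n$ shows that $\mu_n$ is Lipschitz with constant $4\Gamma\sqrt{12}/s\le56\Gamma\sqrt d/\rho$. As $2D=\rho/T$, the second claim follows. □

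**Lemma 4 (Server progress).** *Suppose that queries have conditional mean $\mu$ and variance at most $v^2$, and that $\|\mu(x)-\mu(x')\|\le\gamma$ whenever $\|x-x'\|\le2D$. Let $\Phi$ be $C^1$, with $\sup\|\mu-\nabla\Phi\|\le\beta$ and $\Phi(0)-\inf\Phi\le\Delta'$. Let $\bar\mu=T^{-1}\sum_t\mu(y_t)$ in the selected epoch. Then*

$$\|\bar\mu\|_{L^2}\le\frac{4\Delta'}{\rho I}+2\beta+\frac{36(v+\gamma)}{\sqrt T}+\frac{16\tau}{K}.$$

*Proof.* Fix an epoch and a vector $u$ with $\|u\|\le D$, and let $b_t=\|g_t-g_{t-1}\|$. The optimality conditions of the two projections give

$$
\begin{aligned}
2\eta_t\langle g_t,z_{t+1}-u\rangle&\le\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2,\\
2\eta_t\langle g_{t-1},u_t-z_{t+1}\rangle&\le\|z_{t+1}-z_t\|^2-\|u_t-z_{t+1}\|^2 .
\end{aligned}
$$

Add them, and use $\langle g_t-g_{t-1},u_t-z_{t+1}\rangle\le b_t\|u_t-z_{t+1}\|$. This gives

$$\langle g_t,u_t-u\rangle\le\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\eta_t}+\min\Big\{\frac{\eta_tb_t^2}{2},\,2Db_t\Big\}.$$

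Since $\eta_t$ is nonincreasing, the first terms sum to at most $2D\sqrt{A_T}$. The minimum is at most $3Db_t^2/\sqrt{A_t}$: use its first entry if $b_t^2\le A_{t-1}$ and its second otherwise. Moreover $\sum_tb_t^2/\sqrt{A_t}\le2\sqrt{A_T}$. Maximizing over $u$ gives

$$D\Big\|\sum_tg_t\Big\|\le-\sum_t\langle g_t,u_t\rangle+8D\sqrt{A_T}. \tag{8}$$

Successive query points are within $2D$ of each other. Hence $\|b_t\|_{L^2}\le2v+\gamma$, and so

$$\|\sqrt{A_T}\|_{L^2}\le\tau/K+(2v+\gamma)\sqrt T.$$

The step $u_t$ is fixed before $\alpha_t$ is drawn. The conditional mean of $\langle g_t,u_t\rangle$ is therefore

$$\int_0^1\langle\mu(x_{t-1}+\alpha u_t),u_t\rangle\,d\alpha\ \ge\ \Phi(x_t)-\Phi(x_{t-1})-\beta D,$$

and its conditional variance is at most $D^2(v^2+\gamma^2)$.

Let $X$ be the average of the $I$ scores. Sum (8) over the epochs and divide by $DTI=\rho I/2$. The values of $\Phi$ telescope and the martingale differences are orthogonal, so

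$$\|X\|_{L^2}\le\frac{2\Delta'}{\rho I}+\beta+\frac{v+\gamma}{\sqrt{TI}}+\frac{8(2v+\gamma)}{\sqrt T}+\frac{8\tau}{K}.$$

The selected score is at most $2X$. In each epoch, $T^{-1}\sum_t(g_t-\mu(y_t))$ has second moment at most $v^2/T$. Given the run, each epoch is selected with probability at most $2/I$. So in the selected epoch this second moment is at most $2v^2/T$. The triangle inequality completes the proof. □

### A.3 Main Results

**Proof of Theorem 1.** Apply Lemma 4 with $\Phi=F^s$, taking $\beta$ from Lemma 2 and $v,\gamma$ from Lemma 3. We have $\inf F^s\ge\inf F$. Since $\mathbb EZ=0$, Assumption 3 and Lipschitz continuity give $F^s(0)\le F(0)+\Gamma\rho$. Thus we may take $\Delta'=\Delta+\Gamma\rho$.

Every $y_t$ in the selected epoch is within $\rho/2$ of $\hat w$. Hence $\nabla F^s(y_t)=\mathbb E\nabla F(y_t+sZ)$ belongs to the compact convex set $\partial_\rho F(\hat w)$. It follows that

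$$\|\nabla F(\hat w)\|_\rho\le\|\bar\mu\|+\beta.$$

Using $1/I\le8HJT/K$ gives (3).

In the shared-grid case, all $W_n$ have the law of a single variable $W$. Take $\Phi=\sum_np_n\Phi_n=\mathbb EF(W)$. The same $\Delta'$ is valid, and only the first bound of Lemma 2 is needed. By hypothesis, $\mu(y_t)$ is an average of Clarke subgradients of $F$ at points within $\rho$ of $\hat w$. So $\|\nabla F(\hat w)\|_\rho\le\|\bar\mu\|$, and (3) follows with the smaller $\beta$. □

**Proof of Corollary 1.** Let $\varepsilon^2$ be the bracket in (4), and choose

$$\rho=\frac\varepsilon L,\qquad v_1^2=\frac{p\sigma^2}{MHJ},\qquad T=\min\Big\{\Big\lfloor\frac K{4HJ}\Big\rfloor,\ \Big\lfloor\frac{v_1^2}{\varepsilon^2}\Big\rfloor+1\Big\}.$$

Smoothness gives $\|\nabla F_n(W_n)-\nabla F_n(x)\|\le\beta_n:=L(\rho/4+\sqrt d\,\delta_n)$, and $\sum_np_n\beta_n\le2\varepsilon$. Repeat the variance calculation of Lemma 3 with $\beta_n$ in place of $4\Gamma$. Then Lemma 4 applies with

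$$\Phi=F,\qquad \beta=2\varepsilon,\qquad \gamma=5\varepsilon,\qquad v=v_1+3\varepsilon.$$

The choice of $T$ gives $v_1/\sqrt T\le\sqrt8\,\varepsilon$ and

$$\frac{\Delta}{\rho I}\le\frac{8L\Delta HJ}{\varepsilon K}\Big(1+\frac{v_1^2}{\varepsilon^2}\Big)\le16\varepsilon .$$

Thus $\|\bar\mu\|_{L^2}\le C\varepsilon$. Finally, $\|\nabla F(\hat w)\|\le\|\bar\mu\|+\beta+L\rho/2$. □

## Appendix B. Proof of Proposition 1

(a) The first-order remainder of the convex function $B$ lies between $0$ and $\langle b(y)-b(z),y-z\rangle$, and likewise for $B'$. So $c_n(w)=L_0w/2+b(w)+b'(w)$ works.

(b) Call a pair $(f,g)$ *controlled* if $f$ is bounded and Lipschitz, $g$ is bounded, and (2) holds with a bounded map $c$. A clipped coordinate is a constant plus a difference of two ReLUs, so it is controlled by the proof of (a). Affine combinations of controlled pairs are controlled.

Let $(f,g)$ be controlled. Let $\psi$ be convex on an interval containing the range of $f$, with a subgradient selection satisfying $|\psi'|\le a$. The chain rule assigns $\tilde g=\psi'(f)g$ to $\psi\circ f$. Let $\tilde{\mathcal R}$ be the remainder of this pair, and put $E=\langle c(y)-c(z),y-z\rangle$.

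By convexity, both $\tilde{\mathcal R}(y,z)$ and $\tilde{\mathcal R}(z,y)$ are at least $-aE$. Their sum is $\langle\tilde g(y)-\tilde g(z),y-z\rangle$. The bounded map $\tilde c=\tilde g+3ac$ therefore satisfies

$$\langle\tilde c(y)-\tilde c(z),y-z\rangle\ge\tilde{\mathcal R}(y,z)+2aE\ge|\tilde{\mathcal R}(y,z)|.$$

So $(\psi\circ f,\tilde g)$ is controlled. This covers ReLUs and maxima.

A $C^2$ function on a compact interval is a difference of convex $C^2$ functions, and $xy=((x+y)^2-(x-y)^2)/4$. Neither rewriting changes the output of the chain rule. By induction, every sample loss is controlled, and so is each finite average. Take $\kappa=2\max_n\sup\|c_n\|$. □

## Appendix C. Proof of Theorem 2

Fix a smooth $8$-periodic function $\Psi_0$ with $\Psi_0'=1$ on $[0,6]$, and let $\Psi(t)=\rho\Psi_0(t/\rho)$. Put $e=(1,\dots,1)/\sqrt d$ and $t(w)=\langle e,w\rangle+\vartheta$, where $\vartheta$ is uniform on $[0,8\rho)$. Define

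$$h_n(w)=\frac{\delta_n}{2\pi\sqrt d}\sum_i\sin\frac{2\pi w_i}{\delta_n},\qquad \varepsilon_n=c\min\{\tau,L\sqrt d\,\delta_n\},$$

$$F_n=\varepsilon_n\big[\Psi(t)+(1-\Psi'(t))\,h_n\big].$$

We have $|h_n|\le\sqrt d\,\delta_n\le\rho$, $\|\nabla h_n\|\le1$ and $\|\nabla^2h_n\|\le2\pi/(\sqrt d\,\delta_n)$. Also $|\Psi^{(j)}|\le C\rho^{1-j}$ for $0\le j\le3$. Hence

$$|F_n|\le C\varepsilon_n\rho,\qquad\|\nabla F_n\|\le C\varepsilon_n,\qquad\|\nabla^2F_n\|\le C\varepsilon_n/(\sqrt d\,\delta_n).$$

For small enough $c$, Assumptions 1–3 hold.

On grid $n$ we have $h_n=0$ and $\nabla h_n=e$, so $\nabla F_n=\varepsilon_ne$ whatever $\vartheta$ is. The output $\hat w$ is therefore independent of $\vartheta$.

With probability $1/2$, $t(\hat w)$ lies in $(\rho,5\rho)$ modulo $8\rho$. In that case $F$ is affine on a neighborhood of the closed $\rho$-ball about $\hat w$, and $\|\nabla F(\hat w)\|_\rho=\sum_np_n\varepsilon_n$. By averaging, this event has probability at least $1/2$ for some fixed $\vartheta$. □

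## Appendix D. Proof of Theorem 3

### D.1 Additional Notation

In this appendix $Z$ is a standard Gaussian vector, and

$$s=\frac{\rho}{8\sqrt d},\quad k=\min\Big\{d,\frac{\log R}{48}\Big\},\quad r=s\sqrt k\le\frac\rho8,\quad m=\lfloor\sqrt R\rfloor,\quad A=m^{1/4}.$$

Put $F^s(x)=\mathbb EF(x+sZ)$ and $t_u(Z)=\sqrt k\langle u,Z\rangle-k\|u\|^2/2$. Let $[x]_n$ be a nearest point of grid $n$, and let $\tilde F(x)=\sum_np_nF_n([x]_n)$. Then

$$|\tilde F-F|\le\nu:=\tau\sqrt d\,\bar\delta/2.$$

**Algorithm 2.** Run $m$ stages of $m$ rounds each, starting at $0$. In round $j$ of a stage with center $x$:

1. The server broadcasts $x$ and $x+sZ_j$, with $Z_j$ freshly drawn.
2. Device $n$ computes $f_n([x+sZ_j]_n;\xi)-f_n([x]_n;\xi)$ on one fresh minibatch. It uploads this number through $Q_{g,n}$, as the first coordinate of an otherwise zero vector.
3. The server lets $Y_j$ be the $p_n$-weighted sum of the first coordinates it receives.

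The next center is $x+r\hat u$, where $\hat u$ minimizes

$$\hat E(u)=\frac1m\sum_{j=1}^mY_j\min\{e^{t_u(Z_j)},A\}\qquad\text{over }\|u\|\le1.$$

The output is the center of a uniformly random stage.

### D.2 Main Results

Condition on the center $x$, and put $y_0=\sqrt{1+\omega}\,\tau\rho$. The pairs $(Z_j,Y_j)$ are i.i.d., with

$$\mathbb E[Y\mid Z]=\tilde F(x+sZ)-\tilde F(x),\qquad \mathbb E[Y^2\mid Z]\le(1+\omega)\tau^2(s\|Z\|+\rho)^2 .$$

Thus $\mathbb EY^2\le Cy_0^2$ and $\mathbb E[Y^2\|Z\|^2]\le Cdy_0^2$. We bound

$$\mathcal E=\sup_{\|u\|\le1}\big|\hat E(u)-F^s(x+ru)+\tilde F(x)\big|$$

by splitting it into three errors.

*Rounding.* The Gaussian change of measure gives $\mathbb E[Ye^{t_u}]=\mathbb E\tilde F(x+ru+sZ)-\tilde F(x)$. This is within $\nu$ of $F^s(x+ru)-\tilde F(x)$.

*Truncation.* We have $(e^t-A)_+\le e^{2t}/A$ and $\mathbb Ee^{4t_u}\le e^{6k}$. By Cauchy–Schwarz, truncation changes the mean by at most $Cy_0e^{3k}/A$.

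*Sampling.* Let $\epsilon_j$ be independent random signs. The contraction inequality [23, Theorem 4.12] states that, for $1$-Lipschitz maps $\psi_j$ with $\psi_j(0)=0$ and any bounded set $\mathcal T\subset\mathbb R^m$,

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_j\epsilon_j\psi_j(t_j)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_j\epsilon_jt_j\Big|.$$

Symmetrize, and apply this conditionally on the data with $t_j=Y_jt_u(Z_j)$. Take $\psi_j(t)=Y_j(\min\{e^{t/Y_j},A\}-1)/A$, or $\psi_j=0$ if $Y_j=0$. This gives

$$
\begin{aligned}
\mathbb E\sup_u|\hat E(u)-\mathbb E\hat E(u)|
&\le\frac{Cy_0}{\sqrt m}+\frac{4A}{m}\,\mathbb E\Big[\sqrt k\,\Big\|\sum_j\epsilon_jY_jZ_j\Big\|+\frac k2\Big|\sum_j\epsilon_jY_j\Big|\Big]\\
&\le\frac{CAdy_0}{\sqrt m}.
\end{aligned}
$$

Since $e^{3k}\le R^{1/16}$ and $m\ge\sqrt R/2$, the three estimates yield

$$\mathbb E\mathcal E\le\nu+Cdy_0R^{-1/16}. \tag{9}$$

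Next let $\zeta$ be the minimum-norm element of $\partial_\rho F(x)$. Put $u=-\zeta/\|\zeta\|$, or $u=0$ if $\zeta=0$. Every $g\in\partial_\rho F(x)$ satisfies $\langle g,u\rangle\le-\|\zeta\|$.

If $\|Z\|\le7\sqrt d$, the segment from $x+sZ$ to $x+sZ+ru$ lies in the $\rho$-ball about $x$. By the mean value theorem for Clarke subgradients [3], $F$ decreases by at least $r\|\zeta\|$ along it. The complementary event has probability at most $e^{-d}$. Therefore

$$F^s(x+r\hat u)\le F^s(x+ru)+2\mathcal E\le F^s(x)-r\|\nabla F(x)\|_\rho+2r\tau e^{-d}+2\mathcal E .$$

Sum over the stages and use (9):

$$\mathbb E\|\nabla F(\hat w)\|_\rho\le\frac{\Delta+\tau\rho}{rm}+\frac{2\nu}{r}+\frac{Cdy_0}{rR^{1/16}}+2\tau e^{-d}.$$

Finally, $r\ge c\rho/\sqrt d$ and $2\nu/r=8\tau d\bar\delta/(\rho\sqrt k)\le C\tau\bar\delta\Lambda(R)/\rho$. This proves (5). □

**Remark 1 (An efficient variant).** The same samples give the vector $\hat g=(ms)^{-1}\sum_jY_jZ_j$. Its mean is within $\nu/s$ of $\nabla F^s(x)$, and its variance is at most $Cdy_0^2/(ms^2)$. Since $F^s$ is $(\tau/s)$-smooth, the step $x'=x-(s/\tau)\hat g$ satisfies

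$$F^s(x')\le F^s(x)-\frac{s}{2\tau}\big(\|\nabla F^s(x)\|^2-\|\hat g-\nabla F^s(x)\|^2\big).$$

Also $\|\nabla F(x)\|_\rho\le\|\nabla F^s(x)\|+2\tau e^{-d}$, by the tail bound above. Summing over the stages gives

$$\mathbb E\|\nabla F(\hat w)\|_\rho\le\frac{4\tau d\bar\delta}{\rho}+C\sqrt{\frac{\tau\sqrt d\,\Delta/\rho+(1+\omega)\tau^2d^2}{m}}+2\tau e^{-d}.$$

## Appendix E. Proof of Theorem 4

### E.1 Additional Notation

Split $w=(a,y)\in\mathbb R^m\times\mathbb R^{m'}$, where $m=\lfloor d/2\rfloor$ and $m'=d-m$. Set

$$\varrho=25\rho,\quad\theta=\min\Big\{1,\sqrt{\frac{2\log(8B)}{m'}}\Big\},\quad W=16\theta\varrho,\quad\ell_n=\min\Big\{1,\frac{\sqrt m\,\delta_n}{W}\Big\},\quad\lambda_n=\frac{\ell_n}{22}.$$

For a unit vector $b\in\mathbb R^{m'}$, let $r(y)=\sqrt{\varrho^2+\|y\|^2}$ and $h(y)=\langle b,y\rangle/r(y)\in(-1,1)$. Define

$$U=r+\varrho h,\qquad V=r+\varrho\operatorname{sign}(h)\,(|h|-\theta)_+-2\theta\varrho .$$

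The hard loss will have the descent directions of $U$, but on the grid it will show only $V$. Where $|h|<\theta$, the function $V$ does not depend on $b$.

Differentiation gives

$$\nabla h=\frac br-\frac{\langle b,y\rangle y}{r^3},\qquad\nabla^2h=-\frac{by^\top+yb^\top}{r^3}-\frac{\langle b,y\rangle}{r^3}\Big(\mathrm{Id}-\frac{3yy^\top}{r^2}\Big).$$

Hence $\|\nabla h\|\le1/\varrho$ and $\|\nabla^2h\|\le4/\varrho^2$. It follows that $U$ and $V$ are $2$-Lipschitz, and

$$\|\nabla^2U\|\le5/\varrho,\qquad U\ge0,\qquad U(0)=\varrho,\qquad\theta\varrho\le U-V\le3\theta\varrho. \tag{10}$$

For a unit vector $e\in\mathbb R^m$, write $a^\perp=a-\langle e,a\rangle e$. Call device $n$ *good* if every nonzero $z\in\delta_n\mathbb Z^m$ with $|\langle e,z\rangle|\le W$ satisfies $\|z^\perp\|>\lambda_n|\langle e,z\rangle|$.

### E.2 Key Lemmas

**Lemma 5 (A cone free of grid points).** *There is a unit vector $e$ for which $\sum_{n\ \rm good}p_n\lambda_n\ge\frac12\sum_np_n\lambda_n$.*

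*Proof.* Draw $e$ uniformly from the sphere. A point $z$ that violates the condition has $\|z\|\le2W$ and $\|z^\perp\|\le\lambda_n\|z\|$.

Compare the disjoint cubes centered at grid points with a ball of radius $2W+\sqrt m\,\delta_n/2$. The number of grid points of norm at most $2W$ is then at most

$$\Big[\sqrt{\frac{2\pi\exp(1)}{m}}\Big(\frac{2W}{\delta_n}+\frac{\sqrt m}{2}\Big)\Big]^m\le(11/\ell_n)^m .$$

For fixed $z\ne0$, the ratio $\|z^\perp\|/\|z\|$ has density proportional to $t^{m-2}/\sqrt{1-t^2}$ on $(0,1)$. Substituting $t=\lambda_nu$ shows that it is at most $\lambda_n$ with probability at most $\lambda_n^{m-1}$.

By a union bound, device $n$ fails to be good with probability at most $22\cdot2^{-m}/\ell_n$. The hypotheses give $\ell_n\ge2^{-d/4}/50$ and $d\ge128$, so this probability is below $1/2$. Averaging over $e$ proves the lemma. □

Fix such an $e$. It does not depend on $b$.

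**Lemma 6 (Masking on the grid).** *For each good device $n$ and each $b$, there is a function $f$ with the following properties.*

1. *It is $(9/\lambda_n)$-Lipschitz, and $f(0)-\inf f\le5\varrho$.*
2. *For each $z\in\delta_n\mathbb Z^m$ and each $y_0$, we have $f(a,y)=V(y)+3\langle e,a-z\rangle$ in a neighborhood of $(z,y_0)$.*
3. *Let $v$ be a unit vector with $\langle\nabla U,v\rangle\ge1/2$ on an open ball $\mathcal B$. Then $f$ increases at rate at least $1/4$ along $(e,v)$ throughout $\mathbb R^m\times\mathcal B$.*

*Proof.* Drop the index $n$. For $z\in\delta\mathbb Z^m$, write $t=\langle e,a-z\rangle$ and define

$$f_z(a,y)=\max\Big\{V(y)+3t,\ U(y)-4\theta\varrho-\frac t4\Big\}+\frac4\lambda\Big(\|(a-z)^\perp\|-\frac{\lambda\delta}{16}\Big)_+,$$

$$f(a,y)=\min\Big\{U(y),\ \inf_zf_z(a,y)\Big\}.$$

By (10), the maximum in $f_z$ is at least $U-4\theta\varrho+|t|/4$. This has two consequences. First, $f\ge-4\varrho$. Second, for $a$ in a bounded set, only finitely many $f_z$ can lie below $U$.

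Each $f_z$ is $(5+4/\lambda)$-Lipschitz, and $f(0)\le U(0)=\varrho$. This proves property 1.

For property 2, fix a grid point $z'$. Since $U-4\theta\varrho<V<U$, near $(z',y_0)$ we have

$$f_{z'}=V+3\langle e,a-z'\rangle<U.$$

By continuity and local finiteness, it suffices to show that $f_z(z',y_0)>V(y_0)$ for every $z\ne z'$. Put $t=\langle e,z'-z\rangle$ and $q=\|(z'-z)^\perp\|$.

- If $t>W$, the first entry of the maximum exceeds $V$.
- If $t<-W$, the second entry exceeds $U$, and hence $V$.
- If $|t|\le W$, then $q>\lambda|t|$ because the device is good. Thus $\delta\le\|z'-z\|\le2q/\lambda$, and
$$f_z-V\ge3t+\frac{4q}{\lambda}-\frac\delta4\ge\frac q\lambda-\frac\delta4\ge\frac\delta4>0.$$

For property 3, the term involving $(a-z)^\perp$ is constant along $(e,v)$. The functions $U$, $V+3t$ and $U-t/4$ increase at rates at least $1/2$, $1$ and $1/4$, respectively. Maxima and infima preserve the common lower bound $1/4$. □

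### E.3 Main Results

For a good device, let $F_n=\tau\lambda_nf/9$, with $f$ from Lemma 6. For the other devices, let $F_n=0$. Let $g_n$ be any selection of $\partial F_n$. Each $F_n$ is $\tau$-Lipschitz, with initial gap at most $125\tau\rho/198\le\Delta$. So Assumptions 1 and 2 hold.

*The direction $b$ stays hidden.* Fix the randomness of the algorithm. Run it on a reference oracle, in which a good device answers at a grid point $(z,y)$ with

$$\text{value }\ \frac{\tau\lambda_n}{9}\big(r(y)-2\theta\varrho\big),\qquad\text{gradient }\ \frac{\tau\lambda_n}{9}\big(3e,\nabla r(y)\big),$$

and the other devices answer zero. The queries and the output $\hat w=(\hat a,\hat y)$ of this run do not depend on $b$.

Draw $b$ uniformly from the sphere. For a unit vector $u$, the spherical cap bound [24] gives $\mathbb P(|\langle b,u\rangle|\ge\theta)\le2\exp(-m'\theta^2/2)$. So with probability at least $3/4$, every query satisfies $|h|<\theta$. If $\theta=1$, this holds surely. On this event, property 2 shows that the true run coincides with the reference run.

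By Chebyshev's inequality, $|\langle b,\hat y\rangle|\le\|\hat y\|/4$ with probability at least $1-16/m'\ge3/4$. Both events therefore hold with probability at least $1/2$.

*The output is not stationary.* On the second event, use $2\varrho\|\hat y\|\le r(\hat y)^2$ to obtain

$$\|\nabla U(\hat y)\|\ge\frac{\|\hat y+\varrho b\|}{r(\hat y)}-\frac{\varrho\,|\langle b,\hat y\rangle|\,\|\hat y\|}{r(\hat y)^3}\ge\sqrt{\tfrac34}-\tfrac18>0.74 .$$

Let $v=\nabla U(\hat y)/\|\nabla U(\hat y)\|$. By (10), $\langle\nabla U,v\rangle\ge0.74-0.24=1/2$ on the open ball of radius $1.2\rho$ about $\hat y$.

By property 3 and Lemma 5, every $\zeta\in\partial_\rho F(\hat w)$ then satisfies

$$\sqrt2\,\|\zeta\|\ge\langle\zeta,(e,v)\rangle\ge\frac{\tau}{36}\sum_{n\ \rm good}p_n\lambda_n\ge\frac{\tau}{72}\sum_np_n\lambda_n .$$

Finally, $\sqrt m/\theta\ge c\Lambda(B)$, so $\lambda_n\ge c\min\{1,\delta_n\Lambda(B)/\rho\}$. Averaging over the randomness of the algorithm gives a fixed $b$ for which the claimed bound holds with probability at least $1/2$. □

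## References

[1] R. Chen, D. Shi, X. Qin, D. Liu, M. Pan, and S. Cui, "Service delay minimization for federated learning over mobile devices," arXiv:2205.09868.

[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," NeurIPS, 2017.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[4] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Math. Program.*, 1977.

[5] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," ICML, 2020.

[6] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, 2021.

[7] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

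[8] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165.

[9] A. Eamaz, "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[10] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," ICML, 2023.

[11] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780.

[12] E. Sahinoglu and S. Shahrampour, "Online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization," arXiv:2406.01484.

[13] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," NeurIPS, 2013.

[14] M. R. Metel, "Perturbed iterate SGD for Lipschitz continuous loss functions with numerical error and adaptive step sizes," arXiv:2211.04655.

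[15] A. S. Berahas, F. E. Curtis, and L. Zebiane, "Gradient sampling for noisy nonsmooth nonconvex optimization," arXiv:2604.00278.

[16] P. Hartman, "On functions representable as a difference of convex functions," *Pacific J. Math.*, 1959.

[17] L. Veselý and L. Zajíček, "Delta-convex mappings between Banach spaces and applications," *Dissertationes Math.*, 1989.

[18] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," COLT, 2023.

[19] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," NeurIPS, 2016.

[20] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," NeurIPS, 2018.

[21] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 2022.

[22] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, "ReSQueing parallel and private stochastic convex optimization," FOCS, 2023.

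[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[24] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.
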